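\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{lem}[thm]{LEMMA}
\newtheorem{prop}[thm]{PROPOSITION}
\newtheorem{defn}[thm]{DEFINITION}
\numberwithin{equation}{section}

\begin{document}

\title[Global controllability of wave maps from $\Sph^1$ to $\Sph^k$, $k\geq 2$]{A short proof of global controllability for wave maps from a circle to $\Sph^k$, $k\geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coron, Krieger and Xiang proved that the wave maps equation from $\Sph^1$ to $\Sph^k$, $k\geq 2$, is globally exactly controllable in the energy space, with controls in $C_tL^2_x$ supported in any given nonempty open set. We give a short proof of this theorem. A first control removes the left-moving part of the solution and leaves a travelling wave, and two travelling waves are then joined by an explicit formula. The control time is $6\pi$, whatever the energy. The same argument connects any two homotopic states in time $6\pi$ when the target is a smooth compact Riemannian manifold without boundary.
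\end{abstract}

\maketitle

\section{Introduction}

The control theory of wave maps on a circle began with the work of Krieger and Xiang \cite{KX}, and was carried to large data by Coron, Krieger and Xiang \cite{CKX1,CKX2}. The basic question is that of \emph{global exact controllability}: can a force acting on a small part of the circle drive any state of finite energy to any other? For the target $\Sph^k$ with $k\geq2$ the answer is yes \cite{CKX1}. In this paper we derive that theorem from two elementary facts:
\begin{itemize}
\item A localized control can cancel $\phi_t+\phi_x$ in time $2\pi$, for data of any size. What is left is a travelling wave $\gamma(x-t)$.
\item Every $H^1$ loop $\gamma$ in the target defines a wave map $\gamma(x-t)$. A homotopy of loops can therefore be carried out inside the control region, one characteristic at a time.
\end{itemize}

Let $\Sph^1=\R/2\pi\Z$, let $\Sph^k$ be the unit sphere of $\R^{k+1}$, and let $\omega\subset\Sph^1$ be open and nonempty. The controlled equation is
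\begin{equation}\label{eq:wm}
\Box\phi=\left(|\phi_t|^2-|\phi_x|^2\right)\phi+f^{\phi^\perp},
\qquad f^{\phi^\perp}:=f-(f\cdot\phi)\phi,
\end{equation}
where $\Box=-\partial_t^2+\partial_x^2$ and the control $f$ is $\R^{k+1}$-valued. A \emph{state} is a pair $(g_0,g_1)\in H^1\times L^2(\Sph^1;\R^{k+1})$ with $|g_0|=1$ and $g_0\cdot g_1=0$. Its energy is
\[
E(g_0,g_1):=\int_{\Sph^1}\left(|g_0'|^2+|g_1|^2\right)dx .
\]
We write $\phi[t]=(\phi,\phi_t)(t,\cdot)$, and $\mathbf H(M)$ for the set of states of energy at most $M$.

Let us recall how controllability has been obtained so far. In \cite{KX}, states of energy below $2\pi$ are first damped by a term $a(x)\phi_t$ and then controlled by an iteration at small energy. At higher energies this damping is stopped by closed geodesics. The proof in \cite{CKX1} shows quantitatively that the damped solution comes close to a closed geodesic, and crosses the corresponding energy level $2\pi N^2$ by a power series expansion. These two steps are repeated until \cite{KX} applies. The later paper \cite{CKX2} treats homotopic states in a compact orientable target. It combines damping, local controllability near closed geodesics, and a construction joining homotopic closed geodesics. In both papers the control time depends on the energy, and \cite[Section 1.1, question (iv)]{CKX2} asks whether a uniform time, or even the optimal time, can be reached.

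Our main result contains the global controllability theorem \cite[Theorem 1.9]{CKX1}, with a time that does not depend on $M$ and an explicit bound on the control.

\begin{thm}[Global exact controllability for $\Sph^k$-target]\label{thm:main}
Let $k\geq2$, let $\omega\subset\Sph^1$ be open and nonempty, and let $T=6\pi$. There is an effectively computable constant $C=C(k,\omega)$ with the following property. For every $M>0$ and all $u[0],u[T]\in\mathbf H(M)$, there exists $f\in C([0,T];L^2(\Sph^1))$, compactly supported in $(0,T)\times\omega$ and satisfying
\[
\|f\|_{L^\infty_tL^2_x}\leq C(1+M)^2,
\]
such that the unique solution of \eqref{eq:wm} with $\phi[0]=u[0]$ satisfies $\phi[T]=u[T]$.
\end{thm}

The idea is as follows. Put $\partial_\pm:=\partial_t\pm\partial_x$. For a free wave map, the vector $w=\partial_+\phi$ is parallel along the lines $x+t=\mathrm{const}$. We keep $w$ parallel along these lines, but require
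\[
\partial_+\phi=\eta\,w,
\]
where the scalar function $\eta$ drops from $1$ to $0$ on each line as it passes through $\omega$. This takes the control $f=-(\partial_-\eta)w$. Where $\eta>0$, it is a damping term proportional to $\phi_t+\phi_x$ rather than to $\phi_t$. Since $|w|$ is transported exactly, the size of the data plays no role, and closed geodesics are no obstacle.

The transport of $|\partial_\pm\phi|$ by free wave maps is Pohlmeyer's conservation law \cite{Pohlmeyer}. Keel and Tao \cite[Section 4]{KT} used it to bound the nonlinearity in $L^2_{t,x}$, and to show that compactly supported data on the line split into travelling waves in finite time. Our a priori estimates are modelled on theirs. Control along characteristics is a classical method in one space dimension, see \cite{Russell,LRJ}. Building a trajectory first and reading off the control inside $\omega$ is also the approach to closed geodesics in \cite[Section 6]{CKX2}. As far as we know, the reduction to travelling waves by a one-sided damping is new for this problem. No result of \cite{KX,CKX1,CKX2} is used below. The only existence theorem we quote is the local one for smooth solutions of semilinear transport systems.

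With small changes the proof covers other targets. This recovers \cite[Theorem 1.1]{CKX2} and answers the uniform-time part of the question above.

\begin{thm}[Compact targets]\label{thm:general}
Let $\cN$ be a smooth compact Riemannian manifold without boundary, let $\omega\subset\Sph^1$ be open and nonempty, and let $T=6\pi$. Any two $\cN$-valued states in $H^1\times L^2$ whose first components are homotopic loops are connected in time $T$ by the solution of the controlled wave maps equation \eqref{eq:wmN}, for some $f\in C([0,T];L^2(\Sph^1))$ compactly supported in $(0,T)\times\omega$.
\end{thm}

We do not claim that $6\pi$ is optimal. Nor do we revisit the two other theorems of \cite{CKX1}, which concern the obstruction to stabilization and the sharp time for the target $\Sph^1$.

Section \ref{sec:pre} fixes the notion of solution and collects three small lemmas. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, and Theorem \ref{thm:general} in Section \ref{sec:general}. Appendix \ref{sec:app} contains a proof of uniqueness for \eqref{eq:wm}.

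\section{Some preliminary results}\label{sec:pre}

Let $Q_T:=[0,T]\times\Sph^1$, $Q:=Q_{2\pi}$, and
\[
X_T:=C([0,T];H^1(\Sph^1))\cap C^1([0,T];L^2(\Sph^1)).
\]
Equivalently, $X_T$ consists of the continuous functions on $Q_T$ whose first derivatives lie in $C_tL^2_x$. By the chain rule it is stable under products and under composition with smooth maps. We write $a\lesssim b$ when $a\leq Cb$ with $C$ effectively computable from $k$ and $\omega$.

\begin{defn}
Let $f\in L^2(Q_T)$. A solution of \eqref{eq:wm} on $[0,T]$ is a map $\phi\in X_T$ with $|\phi|=1$ that satisfies \eqref{eq:wm} in the sense of distributions.
\end{defn}

Note that $\Box=-\partial_+\partial_-$ and $|\phi_t|^2-|\phi_x|^2=\partial_+\phi\cdot\partial_-\phi$. For $G\in L^1(Q_T)$, the solution of $\partial_\pm h=G$ with initial value $h_0$ is
\begin{equation}\label{eq:transport}
h(t,x)=h_0(x\mp t)+\int_0^tG\big(s,x\mp(t-s)\big)\,ds .
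\end{equation}
The linear map $(h_0,G)\mapsto h$ is bounded from $L^2(\Sph^1)\times L^2(Q_T)$ to $C_tL^2_x$.

The first lemma is known \cite{Zhou,BJR}, and is proved in Appendix \ref{sec:app} for completeness. It reduces our task to exhibiting one pair $(\phi,f)$ with the prescribed end states.

\begin{lem}[Uniqueness]\label{lem:unique}
Two solutions of \eqref{eq:wm} with the same control $f\in L^2(Q_T)$ and the same initial state coincide.
\end{lem}

The second lemma says that the normal part of the equation never has to be checked.

\begin{lem}\label{lem:normal}
Let $\phi\in X_T$ satisfy $|\phi|=1$ and $\Box\phi=f+\lambda\phi$, where $f\in L^2(Q_T)$ and $\lambda\in L^1(Q_T)$ is scalar. Then $\phi$ solves \eqref{eq:wm} with control $f$.
\end{lem}

\begin{proof}
Since $\partial_-\phi$ and $\partial_-\partial_+\phi$ are integrable, $\phi$ and $\partial_+\phi$ are absolutely continuous on almost every line $x+t=\mathrm{const}$. Differentiating $\phi\cdot\partial_+\phi=0$ along these lines gives $\phi\cdot\Box\phi=\partial_+\phi\cdot\partial_-\phi$. Hence $\lambda=\partial_+\phi\cdot\partial_-\phi-f\cdot\phi$.
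\end{proof}

The third lemma provides the cutoff function, which is fixed from now on.

\begin{lem}\label{lem:cutoff}
There is an explicit $\eta\in C^\infty(Q;[0,1])$ such that $\eta(0,\cdot)=1$, $\eta(2\pi,\cdot)=0$, and $\partial_-\eta$ is compactly supported in $(0,2\pi)\times\omega$.
\end{lem}

\begin{proof}
Let $J\subset\omega$ be a closed arc of length $3\varepsilon$, with $0<\varepsilon<1$. Take a smooth $b\geq0$, compactly supported in $(0,2\pi)\times\omega$ and equal to $1$ on $[\varepsilon,2\pi-\varepsilon]\times J$. An arc of length $2\pi-2\varepsilon$ meets $J$ in a set of measure at least $\varepsilon$, so
\[
B(y):=\int_0^{2\pi}b(s,y-s)\,ds\geq\varepsilon,\qquad\forall y\in\Sph^1.
\]
Set
\[
\eta(t,x):=\frac1{B(x+t)}\int_t^{2\pi}b(s,x+t-s)\,ds .
\]
Then $\partial_-\eta=-b(t,x)/B(x+t)$, and the other properties are clear.
\end{proof}

\section{Global controllability for $\Sph^k$-target, $k\geq2$}\label{sec:main}

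\subsection{The three-step strategy through travelling waves}

A \emph{travelling state} is a state $(\gamma,-\gamma')$ with $\gamma\in H^1(\Sph^1;\Sph^k)$. Thus $\phi[t]$ is a travelling state exactly when $\partial_+\phi(t,\cdot)=0$. We go from $u[0]$ to a travelling state, then to a second travelling state, and from there to $u[T]$. The last step is the first one run backwards, so only two statements are needed.

Call a control \emph{admissible} if it belongs to $C([0,2\pi];L^2(\Sph^1))$ and is compactly supported in $(0,2\pi)\times\omega$.

\begin{prop}\label{prop:absorb}
Let $k\geq1$ and $(g_0,g_1)\in\mathbf H(M)$. There is an admissible control $f$ that steers $(g_0,g_1)$ in time $2\pi$ to a travelling state $(\gamma,-\gamma')$, with
\[
\|f\|_{L^\infty_tL^2_x}+\|\gamma'\|_{L^2}\lesssim\sqrt M .
\]
\end{prop}

\begin{prop}\label{prop:join}
Let $k\geq2$, and let $\gamma_0,\gamma_1\in H^1(\Sph^1;\Sph^k)$ satisfy $\|\gamma_j'\|_{L^2}\leq R$. There is an admissible control $f$ that steers $(\gamma_0,-\gamma_0')$ to $(\gamma_1,-\gamma_1')$ in time $2\pi$, with
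\[
\|f\|_{L^\infty_tL^2_x}\lesssim(1+R)^4 .
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:absorb} steers $u[0]$ to a travelling state $(\gamma_0,-\gamma_0')$.

Write $u[T]=(h_0,h_1)$. Apply the same proposition to the state $(h_0(-x),-h_1(-x))$ and the control region $-\omega$, and call the resulting pair $(\tilde\phi,\tilde f)$. The change of variables $(t,x)\mapsto(2\pi-t,-x)$ preserves \eqref{eq:wm} and turns $\partial_+$ into $-\partial_+$. Hence $\tilde\phi(2\pi-t,-x)$ is a solution, with the admissible control $\tilde f(2\pi-t,-x)$, that goes from a travelling state $(\gamma_1,-\gamma_1')$ to $u[T]$.

Between these two trajectories insert the one given by Proposition \ref{prop:join}, where $R\lesssim\sqrt M$. The states match at $t=2\pi$ and $t=4\pi$, so the concatenation is a solution on $[0,6\pi]$. The three controls vanish near these times, so their concatenation $f$ lies in $C([0,6\pi];L^2)$. It has the required support, and $\|f\|_{L^\infty_tL^2_x}\lesssim(1+M)^2$. Uniqueness is Lemma \ref{lem:unique}.
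\end{proof}

\subsection{Proof of Proposition \ref{prop:absorb}: removing the left-moving wave}

Consider on $Q$ the following system for three $\R^{k+1}$-valued unknowns $\phi,w,z$:
\begin{equation}\label{eq:system}
\begin{cases}
\partial_+\phi=\eta w,\\
\partial_-w=\mu\phi,\\
\partial_+z=(\partial_-\eta)w+\eta\mu\phi,
\end{cases}
\qquad\text{where }\mu:=-w\cdot z,
\end{equation}
with initial values
\[
\phi(0)=g_0,\qquad w(0)=w_0:=g_1+g_0',\qquad z(0)=z_0:=g_1-g_0'.
\]
Put $K:=\|\partial_-\eta\|_{L^\infty}$ and $E:=E(g_0,g_1)$, so that $\|w_0\|_{L^2}^2+\|z_0\|_{L^2}^2=2E$.

\medskip
\noindent{\bf Step 1. Smooth data.}
System \eqref{eq:system} is a semilinear transport system with constant speeds and a smooth right-hand side. For such a system, smooth data give a local smooth solution, which can be continued as long as it stays bounded. This is classical: one applies Picard iteration to \eqref{eq:transport} in the supremum norm, and the derivatives solve linear systems. See for instance \cite[Chapter 6]{Rauch}.

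We first check the geometric constraints. By \eqref{eq:system},
\[
\partial_+(\partial_-\phi)=\partial_-(\eta w)=\partial_+z,
\]
and $\partial_-\phi=w_0-2g_0'=z_0$ at $t=0$. Hence $z=\partial_-\phi$. The functions $\rho:=|\phi|^2-1$ and $\theta:=w\cdot\phi$ then solve the linear system
\[
\partial_+\rho=2\eta\theta,\qquad\partial_-\theta=\mu\rho,
\]
with zero data. They vanish by \eqref{eq:transport} and Gronwall's lemma. Thus $|\phi|=1$, and both $w$ and $z=\partial_-\phi$ are orthogonal to $\phi$.

It follows that $\partial_-|w|^2=0$ and $\partial_+|z|^2=2(\partial_-\eta)\,w\cdot z$. Integrating along characteristics, we get for $t\leq2\pi$
\begin{equation}\label{eq:pointwise}
\begin{aligned}
|w(t,x)|&=|w_0(x+t)|,\\
|z(t,x)|&\leq|z_0(x-t)|+K\int_0^t|w_0(x-t+2s)|\,ds\leq Z(x-t),
\end{aligned}
\end{equation}
where $Z:=|z_0|+K\|w_0\|_{L^1}$. The solution is therefore bounded, and exists on all of $Q$. The change of variable $y=x-t$ gives
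\[
\int_Q\mu^2\leq\int_{\Sph^1}Z(y)^2\int_0^{2\pi}|w_0(y+2t)|^2\,dt\,dy=\|Z\|_{L^2}^2\|w_0\|_{L^2}^2 .
\]
Since $\|Z\|_{L^2}\leq(1+2\pi K)\sqrt{2E}$, we conclude that
\begin{equation}\label{eq:bounds}
\|w\|_{L^\infty_tL^2_x}+\|z\|_{L^\infty_tL^2_x}\lesssim\sqrt E,
\qquad\|\mu\|_{L^2(Q)}\lesssim E .
\end{equation}

\medskip
\noindent{\bf Step 2. Data of finite energy.}
Mollify $g_0$ and normalize it; then mollify $g_1$ and project it onto the tangent space at the new loop. This gives smooth states converging to $(g_0,g_1)$ in $H^1\times L^2$. Let $(\phi_n,w_n,z_n,\mu_n)$ be the corresponding solutions from Step~1.

By \eqref{eq:bounds}, the first derivatives of $\phi_n$ are bounded in $L^\infty_tL^2_x$. The inequality $\|v\|_{L^\infty}^2\lesssim\|v\|_{L^2}\|v\|_{H^1}$ on $\Sph^1$ then shows that $\phi_n$ is bounded in $C^{1/2}(Q)$. Along a subsequence,
\[
\phi_n\to\phi\ \text{ uniformly},\qquad(w_n,z_n,\mu_n)\rightharpoonup(w,z,\mu)\ \text{ weakly in }L^2(Q).
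\]
In particular $|\phi|=1$, $\phi(0)=g_0$, and $\mu_n\phi_n\rightharpoonup\mu\phi$. The bounds \eqref{eq:bounds} and the relations
\[
\partial_+\phi=\eta w,\qquad\partial_-\phi=z
\]
pass to the limit. So do the last two equations of \eqref{eq:system}, written in the integral form \eqref{eq:transport}. We do not need to identify $\mu$ with $-w\cdot z$ in the limit.

The right-hand sides of these two equations lie in $L^2(Q)$. Hence $w,z\in C_tL^2_x$, with initial values $w_0,z_0$. It follows that $\phi\in X_{2\pi}$ and $\phi_t(0)=(w_0+z_0)/2=g_1$. Moreover,
\[
\Box\phi=-\partial_-(\eta w)=f-\eta\mu\phi,\qquad\text{where } f:=-(\partial_-\eta)\,w .
\]
The control $f$ is admissible, and $\phi$ solves \eqref{eq:wm} by Lemma \ref{lem:normal}. Since $\eta(2\pi,\cdot)=0$, the final state is a travelling state $(\gamma,-\gamma')$, with $\gamma'=-z(2\pi,\cdot)/2$. The estimates on $f$ and $\gamma'$ follow from \eqref{eq:bounds}. \qed

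\subsection{Proof of Proposition \ref{prop:join}: joining two travelling waves}\mbox{}

\medskip
\noindent{\bf Step 1. Both loops lie in one chart.}
The total length $\ell$ of the two loops is at most $2\sqrt{2\pi}R$. For $0<r<1$, they are covered by at most $\ell/r+2$ balls of radius $r$. Since $k\geq2$, their $r$-neighbourhood in $\Sph^k$ has measure
\[
\lesssim(\ell/r+2)\,r^k\leq(\ell+2)\,r .
\]
Take $r=c/(1+R)$, with $c=c(k)>0$ so small that this measure is less than that of $\Sph^k$. Then some $q\in\Sph^k$ is at distance at least $r$ from both loops. After a rotation we may assume that $q=(0,\dots,0,1)$.

Let $\Psi:\R^k\to\Sph^k\setminus\{q\}$ be the inverse stereographic projection,
\[
\Psi(\xi):=\frac{(2\xi,\ |\xi|^2-1)}{1+|\xi|^2}.
\]
Its first and second derivatives are bounded, and
\[
|\Psi(\xi)-q|^2=\frac4{1+|\xi|^2},\qquad|D\Psi(\xi)v|=\frac{2|v|}{1+|\xi|^2}.
\]
Hence $\gamma_j=\Psi(\xi_j)$ with $\xi_j\in H^1(\Sph^1;\R^k)$, and
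\begin{equation}\label{eq:chart}
\|\xi_j\|_{L^\infty}\leq2/r,\qquad\|\xi_j'\|_{L^2}\leq2R/r^2 .
\end{equation}

\medskip
\noindent{\bf Step 2. The trajectory.}
Let $\sigma(t,x):=\eta(2\pi-t,x)$. Then $\sigma(0,\cdot)=0$, $\sigma(2\pi,\cdot)=1$, and $\partial_+\sigma$ is compactly supported in $(0,2\pi)\times\omega$. Define
\[
\xi(t,x):=(1-\sigma(t,x))\,\xi_0(x-t)+\sigma(t,x)\,\xi_1(x-t),
\qquad\phi:=\Psi(\xi),
\]
and put $\delta(t,x):=(\xi_1-\xi_0)(x-t)$. The maps $\xi$, $\phi$ and $\delta$ belong to $X_{2\pi}$. Since $\partial_+$ annihilates functions of $x-t$,
\begin{equation}\label{eq:plus}
\partial_+\phi=(\partial_+\sigma)\,D\Psi(\xi)\,\delta .
\end{equation}
No derivative of $\xi_0$ or $\xi_1$ appears on the right. Thus $\partial_+\phi$ also belongs to $X_{2\pi}$, and it is supported in $\operatorname{supp}\partial_+\sigma$. Therefore
\[
f:=\Box\phi=-\partial_-(\partial_+\phi)
\]
is admissible, and $\phi$ solves \eqref{eq:wm} by Lemma \ref{lem:normal} with $\lambda=0$.

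We have $\phi(0)=\gamma_0$ and $\phi(2\pi)=\gamma_1$, and $\partial_+\phi$ vanishes at both times. So $\phi$ joins the two travelling states. Finally, differentiating \eqref{eq:plus} and using \eqref{eq:chart}, we find for every $t$
\[
\|f(t)\|_{L^2}\lesssim\|\delta(t)\|_{H^1}+\|\delta(t)\|_{L^\infty}\|\partial_-\xi(t)\|_{L^2}\lesssim(1+R)^4 .
\]
This proves Proposition \ref{prop:join}, and with it Theorem \ref{thm:main}. \qed

\section{Uniform control time: compact target case}\label{sec:general}

Embed $\cN$ isometrically in $\R^d$. Let $\Pi:\R^d\to\R^d$ be a smooth map that agrees near $\cN$ with the nearest point projection onto $\cN$. For $y\in\cN$, the map $D\Pi(y)$ is the orthogonal projection onto $T_y\cN$. The restriction of $D^2\Pi(y)$ to $T_y\cN$ is the second fundamental form, whose values are normal to $\cN$. The controlled wave maps equation reads
\begin{equation}\label{eq:wmN}
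\Box\phi=-D^2\Pi(\phi)(\partial_+\phi,\partial_-\phi)+D\Pi(\phi)f .
\end{equation}
States and solutions are defined as before, with $\cN$ in place of $\Sph^k$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
We go through the points where the sphere was used.

\medskip
\noindent{\bf Step 1. The lemmas.}
Differentiate $\partial_+\phi=D\Pi(\phi)\partial_+\phi$ as in Lemma \ref{lem:normal}. This shows that an $\cN$-valued $\phi\in X_T$ solves \eqref{eq:wmN} whenever $f\in L^2(Q_T)$ and $\Box\phi-f$ is integrable and normal to $\cN$ at $\phi$. The proof of Lemma \ref{lem:unique} changes only in its constants. Indeed, the right-hand side of \eqref{eq:wmN} is a bilinear term in $(\partial_+\phi,\partial_-\phi)$ plus a linear term in $f$, with coefficients that are bounded and Lipschitz in $\phi$.

\medskip
\noindent{\bf Step 2. Removing the left-moving wave.}
In \eqref{eq:system}, replace $\mu\phi$ by $F:=D^2\Pi(\phi)(w,z)$. For smooth data, $z=\partial_-\phi$ as before. The quantities
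\[
\rho:=\phi-\Pi(\phi),\qquad\theta:=w-D\Pi(\phi)w,\qquad\kappa:=z-D\Pi(\phi)z=\partial_-\rho
\]
vanish at $t=0$ and satisfy
\[
\partial_+\rho=\eta\theta,\qquad\partial_-\theta=-D\Pi(\phi)F,\qquad\partial_+\kappa=(\partial_-\eta)\theta-\eta D\Pi(\phi)F .
\]
The expression $D\Pi(\phi)F$ is a smooth function of $(\phi,w,z)$. While $\phi$ is near $\cN$, this function vanishes at the point $(\phi-\rho,w-\theta,z-\kappa)$, which consists of a point of $\cN$ and two tangent vectors there. Hence $D\Pi(\phi)F=O(|\rho|+|\theta|+|\kappa|)$ on compact time intervals. Gronwall's lemma and a continuity argument give $\rho=\theta=\kappa=0$.

Thus $\phi$ takes values in $\cN$, the vectors $w,z$ are tangent, and $F$ is normal with $|F|\leq C_{\cN}|w||z|$. So \eqref{eq:pointwise} holds, and so does \eqref{eq:bounds} with $F$ in place of $\mu$ and constants depending on $\cN$. Data of finite energy are approximated by mollifying and then applying $\Pi$ and $D\Pi$. In the limit $F_n\rightharpoonup F$ in $L^2(Q)$, and $F$ is normal because $D\Pi(\phi_n)F_n=0$ and $\phi_n\to\phi$ uniformly. The rest of the proof of Proposition \ref{prop:absorb} is unchanged.

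\medskip
\noindent{\bf Step 3. Joining the travelling waves.}
Define $\gamma_0,\gamma_1$ as in the proof of Theorem \ref{thm:main}. Solutions are continuous, so these two loops are homotopic. Choose smooth loops $\tilde\gamma_j$ in $\cN$ uniformly close to $\gamma_j$, and a smooth homotopy $H:[0,1]\times\Sph^1\to\cN$ from $\tilde\gamma_0$ to $\tilde\gamma_1$. Then
\[
\Gamma(s,y):=H(s,y)+(1-s)(\gamma_0-\tilde\gamma_0)(y)+s(\gamma_1-\tilde\gamma_1)(y)
\]
goes from $\gamma_0$ to $\gamma_1$ and stays in the neighbourhood of $\cN$ where $\Pi$ is the projection. Put $\xi(t,x):=\Gamma(\sigma(t,x),x-t)$ and $\phi:=\Pi(\xi)$. Both $\phi$ and
\[
\partial_+\phi=(\partial_+\sigma)\,D\Pi(\xi)\,\Gamma_s(\sigma,x-t)
\]
belong to $X_{2\pi}$. As in Proposition \ref{prop:join}, $f:=\Box\phi$ is an admissible control joining the two travelling states. Concatenating the three trajectories ends the proof.
\end{proof}

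\appendix

\section{Proof of Lemma \ref{lem:unique}}\label{sec:app}

We use the $L^1$ argument of \cite{KT,Zhou,BJR}. Let $\phi,\tilde\phi$ be the two solutions. It suffices to show that they agree on $[0,\tau]$ for some $\tau>0$: the states then agree on a maximal closed interval, and the argument can be restarted at its end.

The functions $G:=\Box\phi$ and $\tilde G:=\Box\tilde\phi$ lie in $L^1(Q_T)$. For $0<\tau\leq\min\{\pi,T\}$, define
\begin{align*}
a_\pm(y)&:=|\partial_\pm\phi(0,y)|+\int_0^T\big(|G|+|\tilde G|\big)(s,y\mp s)\,ds,\\
d_\pm(y)&:=\int_0^\tau|G-\tilde G|(s,y\mp s)\,ds .
\end{align*}
The functions $a_\pm$ are integrable and independent of $\tau$, and
\[
\|d_\pm\|_{L^1}=D:=\|G-\tilde G\|_{L^1(Q_\tau)}.
\]
By \eqref{eq:transport}, almost everywhere on $Q_\tau$,
\[
|\partial_\pm\phi|,\ |\partial_\pm\tilde\phi|\leq a_\pm(x\pm t),\qquad
|\partial_\pm(\phi-\tilde\phi)|\leq d_\pm(x\pm t),
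\]
and consequently
\[
|\phi-\tilde\phi|\leq\int_0^td_+(x-t+2s)\,ds\leq D/2 .
\]
Subtracting the two equations, we obtain
\begin{align*}
|G-\tilde G|\leq{}&d_+(x+t)\,a_-(x-t)+a_+(x+t)\,d_-(x-t)\\
&+\big(|\partial_+\phi||\partial_-\phi|+2|f|\big)D/2 .
\end{align*}
Integrate over $Q_\tau$, using the variable $y=x+t$ in the first term and $y=x-t$ in the second. This yields
\[
D\leq D\left(\sup_{|I|=2\tau}\int_I(a_++a_-)+\frac12\int_{Q_\tau}\big(|\partial_+\phi||\partial_-\phi|+2|f|\big)\right),
\]
where $I$ ranges over arcs of $\Sph^1$. The bracket tends to $0$ with $\tau$. Hence $D=0$ for small $\tau$, and $\phi=\tilde\phi$ on $Q_\tau$. \qed

\begin{thebibliography}{99}

\bibitem{BJR}
Z.~Brze\'zniak, J.~Jendrej, and N.~Rana,
\emph{Wave maps in dimension $1+1$ with an external forcing},
arXiv:2404.09195, 2024.

\bibitem{CKX1}
J.-M.~Coron, J.~Krieger, and S.~Xiang,
\emph{Global controllability and stabilization of the wave maps equation from a circle to a sphere},
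arXiv:2307.08329, 2023.

\bibitem{CKX2}
J.-M.~Coron, J.~Krieger, and S.~Xiang,
\emph{Wave maps from circle to Riemannian manifold: global controllability is equivalent to homotopy},
arXiv:2509.12779, 2025.

\bibitem{KT}
M.~Keel and T.~Tao,
\emph{Local and global well-posedness of wave maps on $\R^{1+1}$ for rough data},
Internat. Math. Res. Notices (1998), no.~21, 1117--1156.

\bibitem{KX}
J.~Krieger and S.~Xiang,
\emph{Semi-global controllability of a geometric wave equation},
arXiv:2205.00915, 2022.

\bibitem{LRJ}
T.-T.~Li, B.~Rao, and Y.~Jin,
\emph{Semi-global $C^1$ solution and exact boundary controllability for reducible quasilinear hyperbolic systems},
M2AN Math. Model. Numer. Anal. \textbf{34} (2000), 399--408.

\bibitem{Pohlmeyer}
K.~Pohlmeyer,
\emph{Integrable Hamiltonian systems and interactions through quadratic constraints},
Comm. Math. Phys. \textbf{46} (1976), 207--221.

\bibitem{Rauch}
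J.~Rauch,
\emph{Hyperbolic Partial Differential Equations and Geometric Optics},
Graduate Studies in Mathematics 133, American Mathematical Society, 2012.

\bibitem{Russell}
D.~L.~Russell,
\emph{Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions},
SIAM Rev. \textbf{20} (1978), 639--739.

\bibitem{Zhou}
Y.~Zhou,
\emph{Uniqueness of weak solutions of $1+1$ dimensional wave maps},
Math. Z. \textbf{232} (1999), 707--719.

\end{thebibliography}

\end{document}
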